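# The Local Defense of Random Networks in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Network General Lotto game, a defender and an attacker allocate resources to the nodes of a graph, and the defender keeps a link only by winning both endpoints. On bipartite networks, an optimal defense depends on the node degrees alone. In the worst case, no neighborhood of bounded radius carries enough information. We prove that sparse random networks can nevertheless be defended locally. Consider large uniformly random graphs with given degrees satisfying $\sum_i d_i^2=O(\sum_i d_i)$, which includes sparse Erdős–Rényi graphs. With high probability, a defense based on each node's radius-$R$ neighborhood and one common random number comes within $O(\log R/R)$ of the equilibrium payoff.

On random $d$-regular networks with fixed $d\ge3$, the equilibrium payoff converges, and giving all nodes the same random amount is asymptotically optimal. The limit is nondecreasing in $d$. It exceeds the bipartite payoff exactly when the attacker-to-defender budget ratio exceeds the limiting independence ratio. In contrast, for all large $d$ there are budgets at which attacks of bounded radius stay a fixed distance from optimal. As a by-product, for $d\ge8$ the fractional chromatic number of a random $d$-regular graph converges to the reciprocal of its limiting independence ratio.

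## I. Introduction

Operators of large networks often decide how much protection a node deserves from simple local measurements, such as its number of connections. A strategic adversary is under no such restriction and may study the whole network before attacking. It is therefore important to know how much a local allocation rule gives away.

Aghajan, Paarporn and Marden [1] introduced a game in which this question can be made precise. Two players distribute resources over nodes, subject to budgets that hold in expectation. The defender earns the fraction of links whose two endpoints it wins. They solved the game on bipartite networks, where it is optimal to divide a random total among the nodes in proportion to their degrees. For other networks they obtained bounds which, at equal budgets, place the payoff between $1/4$ and nearly $1/2$. Their bounds and their simulations on random graphs led them to suggest that connectivity favors the defender.

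This paper studies the game on large random networks. We ask what the defender needs to know about the network, and when connectivity helps. The difficulty is that the attacker's best responses involve global objects, such as maximum cuts and maximum independent sets. A defender might be expected to gain by locating these objects and reinforcing the nodes they expose. We show that on random networks this gain vanishes.

### A. First illustrative examples

Take equal budgets and a network in which every node has degree three. A rule based on degrees gives all nodes the same random amount. The best such defense guarantees $\frac14+\frac38\beta^2$, where $\beta$ is the fraction of links missed by a maximum cut (Lemma 5.4).

(a) On $K_{3,3}$ this gives $1/4$, and on $K_4$ it gives $7/24$. Both are optimal, because all nodes are equivalent under symmetry.

(b) On the disjoint union of two copies of $K_{3,3}$ and three copies of $K_4$, it gives $25/96$. The equilibrium payoff is $26/96$. A similar gap occurs on networks of arbitrarily large girth, where no neighborhood of bounded radius tells the nodes apart (Remark 5.1).

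(c) A large random cubic network typically has no symmetry at all, so the reasoning in (a) does not apply. We prove that treating all nodes alike is nonetheless asymptotically optimal.

### B. Our contributions

Our main result (Theorem 3.1) is that local defenses are nearly optimal on sparse random networks with given degrees. The error bound depends only on the radius. It holds against an attacker with full knowledge of the network and unlimited computing power.

For random regular networks, this yields a limiting payoff, an asymptotically optimal defense, and the exact budget ratio below which the network is safer than a bipartite one (Theorem 4.1). We also prove that adding connectivity cannot hurt the defender, in the limit for random regular networks and in expectation for Erdős–Rényi networks (Theorem 4.2). Finally, for large degrees and an interval of budget ratios, the attacker cannot approach its equilibrium payoff by local means (Proposition 6.1).

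### C. Related work

Networked Lotto games are surveyed in [2]. Exact solutions are known for weakest-link and best-shot structures [3], for bipartite networks [1], and for some models with several resource types [4]. We know of no earlier determination of equilibrium behavior on random networks that are far from bipartite.

Our analysis begins with a duality lemma for a fixed graph. The attack in that lemma adapts the informed bidder's strategy in a common-value all-pay auction [5]. Its orientation problem is of the kind studied in [6].

The main argument draws on two ideas from probability. Resampling a little of the randomness to produce many near-optimal solutions is standard in the study of disorder chaos [7], which was proved for some sparse models at large degree in [8]. Using symmetry to control the low-degree part of a function appears in work of Friedgut [9], Eldan [10], and Montanari and Wein [11]. We combine these ideas with concavity of the defender's problem, which lets us work at every degree without analyzing the attacker's optimization problem. Convergence on regular networks then follows by the interpolation method [12], [13]. The result on attacks uses known limits of local algorithms [14], [15].

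**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. "With high probability" (w.h.p.) means with probability tending to one as the network grows.

## II. Problem Formulation

Let $G=(V,E)$ have $n$ nodes, $m\ge1$ links and degrees $d_i$. Parallel links and loops are allowed, and a loop adds two to the degree. The budgets $X,Y>0$ are fixed, and $r=X/Y$. A strategy with budget $Z$ is a distribution on $\mathbb R_+^n$ whose expected coordinate sum is at most $Z$. The set of these is $\mathbb F(Z)$.

For allocations $x$ and $y$, the defender receives

$$\pi(x,y)=\frac1m\sum_{\{i,j\}\in E}1_{\{x_i\ge y_i,\ x_j\ge y_j\}},$$

and the attacker receives $1-\pi(x,y)$. Both players know $G$, and they randomize independently. Define the security payoffs

$$S(F;G)=\inf_{F'\in\mathbb F(Y)}\pi(F,F'),\qquad S^*(G)=\sup_{F\in\mathbb F(X)}S(F;G).$$

By Lemma 5.1, $S^*(G)$ is also the equilibrium payoff. It was shown in [1] that $S^*(G)\ge\gamma$, with equality on bipartite networks, where

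$$\gamma=\begin{cases}r/4,& r\le2,\\ 1-1/r,& r\ge2.\end{cases}$$

Let $B_R(G,i)$ be the subgraph induced by the nodes within distance $R$ of $i$. It is rooted at $i$, each of its nodes is marked by its degree in $G$, and it is taken up to isomorphism.

**Definition 2.1.** A defense is *$R$-local* if $x_i=\kappa\,\varphi(B_R(G,i),\mathbf u)$ for all $i$. Here $\mathbf u\sim\mathrm{Unif}[0,1]$ is common to all nodes, $\varphi$ is called the *rule*, and the constant $\kappa$ scales the allocation to the budget. We write $S^{(R)}(G)$ for the supremum of $S(F;G)$ over these defenses. A defense is *uniform* if it always gives all nodes the same amount.

The *configuration multigraph* with degrees $(d_i)$ is obtained by attaching $d_i$ half-edges to node $i$ and pairing all half-edges uniformly at random. Conditioned on being simple, it is uniform among simple graphs with those degrees. We write $G_{n,d}$ for a uniformly random simple $d$-regular graph. The two Erdős–Rényi models are $G(n,p)$ and $G(n,m)$.

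## III. Random Networks with Given Degrees

### A. Near-optimality of local defenses

**Theorem 3.1.** *Fix an integer $R\ge0$ and let*

$$\varepsilon_R=\frac{1+\ln(R+1)}{R+1}.$$

*(a) For every degree sequence and all budgets, the configuration multigraph satisfies*

$$\mathbb E\big[S^*(G)-S^{(R)}(G)\big]\le\varepsilon_R.$$

*(b) Let $G$ be uniform among simple graphs with degrees $(d_i)$, where $\sum_i d_i\to\infty$ and $\sum_i d_i^2=O(\sum_i d_i)$. There is a rule, depending only on $R$, $r$ and the degree sequence, whose $R$-local defense $F$ satisfies w.h.p.*

$$S(F;G)\ge S^*(G)-\varepsilon_R-o(1).$$

*This applies to $G(n,d/n)$ for every fixed $d>0$, by conditioning on its degrees.*

### B. Interpretation

In part (a), the rule may be selected after seeing the network. In part (b), it is fixed before the links are drawn. Apart from the common random number and the scale factor, each node then needs only its own neighborhood.

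The proof also describes the defense. Rewire a small random fraction of the links, find the optimal defense of the rewired network, and average its parameters over all rewirings. Each of these defenses is nearly optimal for the original network, and by concavity so is their average. Averaging damps all dependence on large sets of links. What remains is local, by symmetry.

## IV. Equilibrium Payoffs and Connectivity

Let $\beta(G)$ be the fraction of links missed by a maximum cut. For fixed $d\ge3$, the independence ratio of $G_{n,d}$ and $\beta(G_{n,d})$ converge in probability to constants $\alpha_d$ and $\beta_d$ [12], [13]. It is known that $\alpha_d<1/2$ [16] and that $\alpha_d\sim2\ln d/d$ [17]. An exact formula for $\alpha_d$ is available for large $d$ [18].

**Theorem 4.1.** *Fix $d\ge3$ and $r>0$.*

*(a) The payoff $S^*(G_{n,d})$ converges in probability to a constant $v_d$. There is a vector $c\in[0,1]^d$, independent of $n$, such that the uniform defense*

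$$x_i=\frac{2X}{n\|c\|_2^2}\sum_{a=1}^d(c_a-\mathbf u)^+,\qquad i\in V,$$

*guarantees $v_d-o(1)$ w.h.p.*

*(b) We have $v_d>\gamma$ if and only if $Y/X>\alpha_d$.*

*(c) If $r\le4/3$, then $v_3=\frac r4+\frac{3r}8\beta_3^2$.*

For a strong defender, part (b) says that a random regular network offers no asymptotic advantage over a bipartite one until its degree reaches about $2r\ln r$. To describe larger degrees, put

$$\gamma^*=\int_0^1\big((1-u/r)^+\big)^2du=\begin{cases}r/3,& r\le1,\\ 1-\frac1r+\frac1{3r^2},& r\ge1.\end{cases}$$

**Theorem 4.2.** *Fix $r>0$.*

*(a) We have $v_3\le v_4\le\cdots$, and $\gamma^*-v_d=\Theta(d^{-1/2})$ as $d\to\infty$.*

*(b) For every $n$, $\mathbb E\,S^*(G(n,m))$ is nondecreasing in $m\ge1$.*

*(c) Suppose $r<2$. If $0<d\le1$, then $S^*(G(n,d/n))\to\gamma$ in probability. If $d>1$, then w.h.p. it exceeds $\gamma$ by a positive constant.*

Theorem 4.1 also has a consequence outside game theory, for which we know of no earlier proof. Let $\chi_f$ denote the fractional chromatic number.

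**Corollary 4.1.** *For fixed $d\ge8$, $\chi_f(G_{n,d})\to1/\alpha_d$ in probability.*

## V. Analysis and Proofs

### A. Layered allocation strategies

Let $\bar q=\min\{1,r\}$. A *profile* is an array $q=(q_{i,a})_{i\in V,\,a\in[d_i]}$ with entries in $[0,\bar q]$. It has $2m$ entries. For $q\ne0$, define

$$\kappa=\frac{2X}{\|q\|_2^2},\qquad g_i(u)=\kappa\sum_{a=1}^{d_i}(q_{i,a}-u)^+.\tag{1}$$

The *layered defense* $F_q$ allocates $x_i=g_i(\mathbf u)$ and spends $X$ in expectation. The defense $F_0$ allocates nothing. The bipartite strategy of [1] is the case $q\equiv\min\{1,r/2\}$.

An orientation of $G$ points each link to one of its endpoints. Write $\delta=(\delta_i)$ for its in-degree vector, and define

$$C(\delta,q)=\sum_i\sum_{a=1}^{\delta_i}q_{i,a},\qquad
\Lambda(G,q)=\frac1m\Big(\min_\delta C(\delta,q)-\frac{\|q\|_2^2}{2r}\Big).\tag{2}$$

For $p\in[0,1]$, let

$$H(p)=\max_{0\le t\le\bar q}\Big(pt-\frac{t^2}{2r}\Big)=\begin{cases}rp^2/2,& rp\le1,\\ p-\frac1{2r},& rp\ge1.\end{cases}$$

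For a random orientation, write $p_{i,a}=\mathbb P(\delta_i\ge a)$.

**Lemma 5.1.**

*(a) For every profile, $S(F_q;G)\ge\Lambda(G,q)$.*

*(b) For every random orientation, some attack holds the defender to $\frac1m\sum_{i,a}H(p_{i,a})$. If $G$ is $d$-regular, some attack holds every uniform defense to $\frac2d\sum_aH(\bar p_a)$, where $\bar p_a=\frac1n\sum_i p_{i,a}$.*

*(c) The game has an equilibrium, and*

$$S^*(G)=\max_q\Lambda(G,q)=\min\frac1m\sum_{i,a}H(p_{i,a}),$$

*where the minimum is over random orientations. The maximizing profile $q^*(G)$ is unique.*

*Proof.* (a) The case $q=0$ is trivial. Fix $y$ and let $z_i=\mathbb P(g_i(\mathbf u)\ge y_i)$. The function $g_i$ is continuous and nonincreasing, with $g_i(1)=0$. Hence $g_i(z_i)\le y_i$, and link $\{i,j\}$ is secured with probability $\min\{z_i,z_j\}$. Point each link to an endpoint with smaller $z$, breaking ties in any way. Since $z_i\ge q_{i,a}-(q_{i,a}-z_i)^+$,

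$$m\,\pi(F_q,y)=\sum_i\delta_iz_i\ge C(\delta,q)-\frac1\kappa\sum_i y_i.\tag{3}$$

Take expectations over $y$ and use $Y/\kappa=\|q\|_2^2/(2r)$.

(b) Put $q_{i,a}=\min\{1,rp_{i,a}\}$ and define $\kappa$ and $g_i$ by (1). Draw the orientation. Then draw $w_i$ uniformly from $[p_{i,\delta_i+1},p_{i,\delta_i})$, where $p_{i,0}=1$ and $p_{i,d_i+1}=0$. Each $w_i$ is uniform on $[0,1)$, and $\delta_i=\#\{a\ge1:w_i<p_{i,a}\}$.

The attack is $y_i=g_i(rw_i)$. Its expected cost is $\kappa\|q\|_2^2/(2r)=Y$.

Fix $x$, and let $s_i$ be the least $s\ge0$ with $g_i(rs)\le x_i$. The defender wins node $i$ only if $w_i\ge s_i$. A secured link must point to a node that the defender wins. So the expected number of secured links is at most

$$\sum_{i,a}(p_{i,a}-s_i)^+\le\sum_{i,a}\Big(p_{i,a}-\frac{q_{i,a}}r\Big)+\frac1{\kappa r}\sum_i x_i.$$

The last term has expectation at most $\|q\|_2^2/(2r)$. The total is therefore at most $\sum_{i,a}H(p_{i,a})$.

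For the second claim, use $\bar p_a$ in place of $p_{i,a}$ throughout. Then $w_i$ is uniform when $i$ is a uniformly random node. This is all that the calculation needs when $x_i$ does not depend on $i$.

(c) The function $\sum_{i,a}\big(p_{i,a}q_{i,a}-q_{i,a}^2/(2r)\big)$ is concave in $q$ and linear in the law of the orientation. The minimax theorem shows that the best bounds in (a) and (b) coincide. Uniqueness follows from strict concavity of $\Lambda(G,\cdot)$. ∎

A *switching* removes two links and pairs their four half-edges again.

**Lemma 5.2.**

*(a) The function $\Lambda(G,\cdot)$ is concave, and $|\Lambda(G,q)-\Lambda(G,q')|\le\|q-q'\|_1/m$.*

*(b) A switching changes $\Lambda(G,q)$, and hence $S^*(G)$, by at most $1/m$.*

*(c) Suppose the links of $G$ are partitioned into graphs $G_j$ with $m_j\ge1$ links. Then $mS^*(G)\ge\sum_jm_jS^*(G_j)$, with equality if the $G_j$ are node-disjoint.*

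*Proof.* (a) The function $m\Lambda$ is a minimum of concave functions. Their partial derivatives are $1_{\{a\le\delta_i\}}-q_{i,a}/r\in[-1,1]$.

(b) An orientation marks one half-edge of each link as its head. After a switching, moving at most one mark restores an orientation. This raises $C$ by at most one. The argument is symmetric in the two graphs.

(c) At each node, concatenate the entries of the profiles $q^*(G_j)$ and sort them in decreasing order. Squared norms add. For any orientation of $G$, the cost $C$ is at least the sum of the costs of its restrictions to the $G_j$. For node-disjoint graphs, the maximization in Lemma 5.1(c) separates. ∎

### B. Averaging over rewired networks

Let $\mathcal H$ be the set of half-edges, and let $\Omega$ be the set of bijections $\omega:[2m]\to\mathcal H$ with the uniform measure. Pairing $\omega(2l-1)$ with $\omega(2l)$ for each $l\in[m]$ gives the configuration multigraph $G(\omega)$.

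For $f:\Omega\to\mathbb R$, let $Tf(\omega)$ be the average of $f(\omega\tau)$ over all transpositions $\tau$ of $[2m]$. Let $U_k$ be the span of the indicators of the events

$$\{\omega(l_1)=h_1,\dots,\omega(l_s)=h_s\},\qquad s\le k.\tag{4}$$

Let $\Pi_k$ be the orthogonal projection onto $U_k$.

We identify $\Omega$ with the symmetric group and use two published facts. The space $L^2(\Omega)$ is the orthogonal sum of its isotypic components, indexed by the partitions $\lambda$ of $2m$.

- On component $\lambda$, the operator $T$ acts as the scalar $\sum_j\lambda_j(\lambda_j-2j+1)/(2m(2m-1))$ [19]. This scalar is at most $(\lambda_1-1)/(2m-1)$.
- The space $U_k$ is the sum of the components with $\lambda_1\ge2m-k$ [20].

Consequently $\Pi_k$ and $P_t=e^{-t(I-T)}$ commute with left and right translations. For $f$ with values in $[0,1]$, we also obtain

$$\|P_tf-\Pi_kP_tf\|_{L^2}\le e^{-t(k+1)/(2m)}\,\|f-\tfrac12\|_{L^2}\le\tfrac12e^{-t(k+1)/(2m)}.\tag{5}$$

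Let $\Gamma$ be the group of permutations of $\mathcal H$ that preserve its partition into nodes. It acts on the nodes and preserves their degrees. Let $W$ be the group of permutations of $[2m]$ that preserve the pairing $\{1,2\},\{3,4\},\dots$. Call a family $(f_i)$, indexed by the nodes of one degree, *equivariant* if

$$f_{\sigma i}(\sigma\omega w)=f_i(\omega)\qquad\text{for all }\sigma\in\Gamma,\ w\in W,\ \omega\in\Omega.$$

**Lemma 5.3.** *Suppose $(f_i)$ is equivariant and every $f_i$ lies in $U_{2R+1}$. Then $f_i(\omega)=f_j(\omega)$ whenever $B_R(G(\omega),i)=B_R(G(\omega),j)$.*

*Proof.* Fix a node $o$ of the given degree, and write $f_o$ as a linear combination of the indicators (4). We average this expression in three steps.

*Step 1: positions.* Averaging over $W$ leaves $f_o$ unchanged. It turns (4) into a multiple of the indicator that the links among $h_1,\dots,h_s$ form exactly a prescribed partial matching. By inclusion–exclusion, this is a linear combination of indicators $e_J$, where $e_J=1$ if all pairs of the partial matching $J$ are links. Each such $J$ uses only $h_1,\dots,h_s$, so $|J|\le R$.

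*Step 2: half-edges within nodes.* Averaging over permutations of the half-edges within each node also leaves $f_o$ unchanged. Let $\mu_{uv}$ be the number of links between $u$ and $v$, and let $j_{uv}$ be the corresponding number for $J$. The average of $e_J$ is a constant multiple of $\prod_{u\le v}\binom{\mu_{uv}}{j_{uv}}$. Thus $f_o$ is a polynomial of degree at most $R$ in the variables $\mu_{uv}$.

*Step 3: nodes.* We have $f_i(\omega)=f_o(\sigma^{-1}\omega)$ whenever $\sigma o=i$. Average over all such $\sigma$. Each monomial of $f_o$ corresponds to a multigraph $K$ with at most $R$ links. Add $o$ to $K$ as an isolated node if it is absent. The monomial averages to a constant, independent of $i$, times

$$\sum_\phi\ \prod_{\{u,v\}\in E(K)}\mu_{\phi(u)\phi(v)}.\tag{6}$$

The sum is over injective maps $\phi:V(K)\to V$ with $\phi(o)=i$ and $d_{\phi(u)}=d_u$ for all $u$.

Möbius inversion over the partitions of $V(K)$ expresses (6) as a linear combination of the same sums without injectivity, taken for quotients of $K$. The coefficients do not depend on $i$. Each unrestricted sum factors over the connected components of the quotient. The component containing $o$ has at most $R$ links, so its factor is determined by $B_R(G(\omega),i)$. The other factors do not involve $i$. ∎

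*Proof of Theorem 3.1(a).* Let $\theta=\ln(R+1)/(R+1)$. Obtain $\omega'$ from $\omega$ by applying a Poisson number of independent uniform transpositions, with mean $\theta m$. Then $\omega'$ is uniform, and each transposition performs at most one switching. Write $G=G(\omega)$ and $G'=G(\omega')$, and define

$$\tilde q(\omega)=\mathbb E[q^*(G')\mid\omega]=(P_{\theta m}q^*)(\omega).$$

By concavity and Lemma 5.2(b),

$$\mathbb E\,\Lambda(G,\tilde q)\ge\mathbb E\,\Lambda(G,q^*(G'))\ge\mathbb E\,S^*(G')-\theta=\mathbb E\,S^*(G)-\theta.\tag{7}$$

Fix a degree and an index $a$. Since the optimal profile is unique, the family $(q^*_{i,a})_i$ is equivariant. The family $(\Pi_{2R+1}\tilde q_{i,a})_i$ is then equivariant as well. Let $\hat q_{i,a}$ be $\Pi_{2R+1}\tilde q_{i,a}$ truncated to $[0,\bar q]$. By Lemma 5.3, nodes with the same $R$-neighborhood have the same entries of $\hat q$. Hence $F_{\hat q}$ is an $R$-local defense on $G$, for every $\omega$.

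Truncation does not increase the distance to $\tilde q$. Applying (5) to each of the $2m$ entries gives

$$\frac1m\,\mathbb E\|\hat q-\tilde q\|_1\le e^{-\theta(R+1)}=\frac1{R+1}.$$

Together with (7) and Lemma 5.2(a), this yields

$$\mathbb E\,\Lambda(G,\hat q)\ge\mathbb E\,S^*(G)-\varepsilon_R.\tag{8}$$

Lemma 5.1(a) completes the proof. ∎

*Proof of Theorem 3.1(b).* We first work in the configuration model. Discard isolated nodes, write $\mathrm{vol}(A)=\sum_{i\in A}d_i$, and suppose $\sum_i d_i^2\le C_0m$. Fix $\eta>0$.

The nodes of degree above $\Delta$ have volume at most $C_0m/\Delta$. Any set $A$ and its neighbors number at most $2\,\mathrm{vol}(A)$ nodes. By Cauchy–Schwarz, their volume is at most $\sqrt{2C_0m\,\mathrm{vol}(A)}$. Iterating $R$ times, we can choose $\Delta=\Delta(\eta,R,C_0)$ so that the nodes whose $R$-neighborhood contains a degree above $\Delta$ have volume at most $\eta m$, for every pairing.

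Set the entries of $\hat q$ to zero at those nodes. Round all other entries down to multiples of $\eta$. This lowers $\Lambda$ by at most $3\eta$. The resulting profile has the form $Q(G)$, where $Q$ is a table that assigns a vector to each neighborhood type. The table belongs to a finite set $\mathcal Q$ that does not depend on $m$. By (8),

$$\mathbb E\max_{Q\in\mathcal Q}\Lambda(G,Q(G))\ge\mathbb E\,S^*(G)-\varepsilon_R-3\eta.$$

Fix $Q\in\mathcal Q$. A switching changes $Q(G)$ only at nodes joined to one of its four endpoints by a path of length at most $R$ whose degrees are at most $\Delta$. The number of such nodes is bounded. By Lemma 5.2, the switching changes $\Lambda(G,Q(G))$ by $O(1/m)$.

Azuma's inequality for random pairings [21] shows that a function with this property deviates from its mean by more than a fixed amount with probability $e^{-\Omega(m)}$. It applies to $S^*(G)$ and to each of the finitely many tables. So the table that maximizes $\mathbb E\,\Lambda(G,Q(G))$ satisfies, w.h.p.,

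$$\Lambda(G,Q(G))\ge S^*(G)-\varepsilon_R-4\eta.$$

Under our assumptions on the degrees, the probability that $G$ is simple is bounded away from zero [22]. The conclusion therefore survives conditioning on simplicity. Finally, let $\eta$ tend to zero sufficiently slowly. ∎

### C. Regular networks

On a $d$-regular graph, we identify $c\in[0,\bar q]^d$ with the profile $q_{i,a}=c_a$. The defense $F_c$ is then uniform. A *sink* is a node with $\delta_i=d$. The sinks of any orientation form an independent set.

**Lemma 5.4.** *Let $G$ be simple and cubic, and let $r\le4/3$. Then $\max_c\Lambda(G,c)$ and the best security payoff of a uniform defense both equal $\frac r4+\frac{3r}8\beta(G)^2$.*

*Proof.* Call a node *mixed* if $\delta_i\in\{1,2\}$. We claim that the least possible number of mixed nodes is $\beta(G)m$.

Given a maximum cut, orient all cut links toward one side. Each remaining link then creates at most one mixed node. Conversely, given an orientation, place the sources and the sinks on opposite sides. Add the mixed nodes one at a time, each to the side containing fewer of its neighbors. Each addition misses at most one link. This proves the claim.

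Let $\nu=\frac32\beta(G)$ be the least fraction of mixed nodes. A maximum cut misses at most one link at each node, so $\nu\le1/2$. Mixing an optimal orientation equally with its reverse gives

$$\bar p=\Big(\frac{1+\nu}2,\ \frac12,\ \frac{1-\nu}2\Big).$$

By Lemma 5.1(b), no uniform defense guarantees more than $\frac r4+\frac{r\nu^2}6$.

The vector $c=r\bar p$ lies in $[0,\bar q]^3$. Its cost $C(\delta,c)$ equals $\frac r2m$ plus $\frac{r\nu}2$ times the number of mixed nodes. Substitution in (2) gives $\Lambda(G,c)=\frac r4+\frac{r\nu^2}6=\frac r4+\frac{3r}8\beta(G)^2$. ∎

*Proof of Theorem 4.1.* (a) Work in the $d$-regular configuration model, which is simple with probability bounded away from zero. For fixed $R$, the expected number of nodes whose $R$-neighborhood is not a tree is $O(1)$. All other nodes have the same entries of $\hat q$. By (8) and Lemma 5.2(a),

$$0\le\mathbb E\Big[S^*(G)-\max_c\Lambda(G,c)\Big]\le\varepsilon_R+o(1).$$

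The difference is nonnegative and $R$ is arbitrary, so the difference tends to zero in probability.

We now use a theorem of Salez [13]. Let $f$ be an isomorphism-invariant function of multigraphs that is additive over disjoint unions. Suppose that the matrices $\big(f(G+ij)-f(G)\big)_{i,j}$ have uniformly bounded entries and are negative semidefinite on vectors with zero sum. Then $f(G)/n$ converges in probability to a constant in the $d$-regular configuration model.

Fix $c$. On arbitrary multigraphs, define

$$\psi(k)=\sum_{a\le\min\{k,d\}}c_a,\qquad f(G)=-\min_\delta\sum_l\psi(\delta_l).$$

This function is additive. Let $t_i\in[0,1]$ be the increase in the minimum when one extra unit of in-degree is imposed at node $i$. A new link may point either way, so

$$f(G+ij)-f(G)=-\min\{t_i,t_j\}=-\int_0^11_{\{s<t_i\}}1_{\{s<t_j\}}\,ds.$$

This also holds when $i=j$. The matrix is bounded and negative semidefinite.

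Hence $\Lambda(G,c)$ converges in probability to a constant for each $c$. By Lemma 5.2(a), the convergence is uniform in $c$ and the limit is continuous. Let $v_d$ be its maximum, and take $c$ to be a maximizer. Since $v_d\ge\gamma>0$, we have $c\ne0$. Lemma 5.1(a) gives the stated guarantee.

(b) Suppose $r\alpha_d\ge1$, which implies $r>2$. Orient $G_{n,d}$ so that all nodes of a maximum independent set are sinks. Then w.h.p. $\bar p_a\ge1/r-o(1)$ for every $a$. Also $\sum_a\bar p_a=d/2$. By Lemma 5.1(b), every uniform defense is held to

$$\frac2d\sum_a\Big(\bar p_a-\frac1{2r}\Big)+o(1)=\gamma+o(1).$$

Part (a) now gives $v_d=\gamma$.

For the converse, let $b=\min\{1,r/2\}$. For $0\le\alpha<b/r$, take $c=(b,\dots,b,r\alpha)$. Then

$$C(\delta,c)=bm-(b-r\alpha)\cdot\#\{\text{sinks}\}.$$

If there are at most $(\alpha+o(1))n$ sinks, the identity $\gamma=b-b^2/r$ gives

$$\frac1m\Big(C(\delta,c)-\frac{n\|c\|_2^2}{2r}\Big)\ge\gamma+\frac{(b-r\alpha)^2}{rd}-o(1).\tag{9}$$

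When $r\alpha_d<1$ we may take $\alpha=\alpha_d$, because $\alpha_d<1/2$. Then w.h.p. (9) holds for all orientations, so $v_d>\gamma$.

(c) Combine part (a) with Lemma 5.4. ∎

**Remark 5.1.** Theorem 3.1 has no worst-case analogue. Take $r=1$, and note that $\beta_3>0$ because $\alpha_3<1/2$. Random cubic graphs have girth above $2R+1$ with probability bounded away from zero. So there is a cubic graph $K$ of such girth with $\beta(K)\ge\beta_3/2$.

Let $G$ consist of two copies of $K$ and the bipartite double cover of $K$. Every $R$-local defense on $G$ is uniform. By Lemmas 5.2(c) and 5.4,

$$S^*(G)-S^{(R)}(G)\ge\tfrac3{32}\beta(K)^2\ge\tfrac3{128}\beta_3^2.$$

This bound does not depend on $R$.

*Proof of Corollary 4.1.* By linear programming duality, $1/\chi_f$ is the minimum, over nonzero node weights $w\ge0$, of the largest fraction of the weight carried by an independent set. Equal weights give $1/\chi_f\le\alpha_d+o(1)$ w.h.p.

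For the other direction, take $r=1/\alpha_d$. We have

$$H(p)=p-\frac1{2r}+\frac r2\big((\alpha_d-p)^+\big)^2.$$

Theorem 4.1(b) and Lemma 5.1(c) therefore give, w.h.p., a random orientation whose set of sinks $I$ satisfies

$$\sum_i\big(\alpha_d-\mathbb P(i\in I)\big)^+=o(n).\tag{10}$$

We use two standard first-moment bounds. First, $\alpha_d<1/3$ for $d\ge8$ [16]. Second, for some $K_0=K_0(d)$, w.h.p. every set of $s\le n/K_0$ nodes spans fewer than $3s/2$ links. Such sets induce 2-degenerate graphs, which are 3-colorable.

Let $w(V)=n$, fix $\eta\in(0,1)$, and put $K_j=K_0(d/\eta)^j$. For some $j\le1/\eta$, the nodes with weights in $(K_j,K_{j+1}]$ carry total weight at most $\eta n$. Let

$$A=\{i:w_i\le K_j\},\qquad B=\{i:w_i>K_{j+1}\}.$$

Since $|B|\le n/K_{j+1}$, the set $B$ contains an independent set of weight at least $w(B)/3$. By (10), some realization of $I\cap A$ has weight at least $\alpha_dw(A)-o(n)$. Deleting the neighbors of $B$ from it costs at most $K_jd|B|\le\eta n$.

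The union of the two sets is independent and has weight at least $(\alpha_d-2\eta-o(1))n$, uniformly in $w$. Let $\eta\to0$. ∎

### D. The effect of connectivity

*Proof of Theorem 4.2.* We prove the monotonicity statements first, and then the quantitative ones.

*Monotonicity.* Repeating every link the same number of times does not change the game. Suppose that $G_1,\dots,G_k$ are subgraphs of $G$ with equally many links, and that together they cover every link equally often. Lemma 5.2(c) gives

$$S^*(G)\ge\frac1k\sum_jS^*(G_j).\tag{11}$$

Applying this to the graphs obtained by deleting one link proves (b).

For $d\ge3$ and even $n$, the union of $d$ independent uniform perfect matchings is simple with probability bounded away from zero. Conditioned on this event, it has the same w.h.p. properties as $G_{n,d}$ [21]. Apply (11) to a simple union of $d+1$ matchings, omitting one matching at a time. This gives $v_{d+1}\ge v_d$.

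*An upper bound.* Let $w_1,\dots,w_n$ be uniform on $[0,1]$ with any joint law, and put $z_i=\min\{1,rw_i\}$. Point each link to an endpoint with smaller $z$. For every profile,

$$C(\delta,q)\le\sum_i\delta_iz_i+\sum_{i,a}(q_{i,a}-z_i)^+.$$

The last sum has expectation $\|q\|_2^2/(2r)$. Hence $S^*(G)\le\frac1m\sum_{\{i,j\}\in E}\mathbb E\min\{z_i,z_j\}$.

Let $G$ be simple. Choose one side of a maximum cut by a fair coin. Draw the $w_i$ independently and uniformly, from $[0,\frac12]$ on that side and from $[\frac12,1]$ on the other. A cut link contributes $\gamma$. An equal mixture of the laws for a cut link and an uncut link makes $w_i$ and $w_j$ independent, which would contribute $\gamma^*$. So an uncut link contributes $2\gamma^*-\gamma$, and

$$S^*(G)\le\gamma+2\beta(G)(\gamma^*-\gamma).\tag{12}$$

Since $1-2\beta_d=\Theta(d^{-1/2})$ [23], we get $\gamma^*-v_d=\Omega(d^{-1/2})$.

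*A lower bound for regular networks.* Suppose the least adjacency eigenvalue is $-\rho d$. Then any $sn$ nodes span at least $m(s^2-\rho/4)$ links. Fix an orientation and $k\in\{0,\dots,d\}$. Apply this bound to the set $\{i:\delta_i<k\}$, and write $\theta=k/d$:

$$\frac1m\sum_i\min\{\delta_i,k\}\ge s^2-\frac\rho4+2\theta(1-s)\ge2\theta-\theta^2-\frac\rho4.$$

Take $c_a=\min\{1,\,r(1-(a-\frac12)/d)\}$, and let $\theta(u)=\#\{a:c_a>u\}/d$. For $u\in[0,1)$, this is within $1/(2d)$ of $(1-u/r)^+$, and it vanishes for $u\ge r$. We also have

$$\sum_{a\le\delta_i}c_a=\int_0^1\min\{\delta_i,d\,\theta(u)\}\,du,\qquad\|c\|_2^2=d\int_0^12u\,\theta(u)\,du.$$

It follows that

$$\Lambda(G,c)\ge\int_0^1\Big(2\theta(u)\big(1-\tfrac ur\big)-\theta(u)^2\Big)du-\frac\rho4\ge\gamma^*-\frac1{4d^2}-\frac\rho4.$$

For $G_{n,d}$, w.h.p. $\rho\le2\sqrt{d-1}/d+o(1)$ [24]. This completes (a).

*The Erdős–Rényi threshold.* For $d\le1$, w.h.p. deleting $o(n)$ links turns $G(n,d/n)$ into a forest. Then (12) gives $S^*\to\gamma$.

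For $d>1$, w.h.p. $\Omega(n)$ links must be deleted to make the graph bipartite. This is proved in [25] for $d$ close to one, and it extends to larger $d$ by monotonicity. So $\beta(G)$ is bounded away from zero.

Take $0<\theta\le\min\{r/2,1-r/2\}$. At each node, set the first $\lfloor d_i/2\rfloor$ entries of $q$ to $r/2+\theta$, the last $\lfloor d_i/2\rfloor$ entries to $r/2-\theta$, and any middle entry to $r/2$. Then

$$C(\delta,q)=\frac r2m+\theta\sum_i\min\{\delta_i,d_i-\delta_i\}.$$

The sum is at least the number of links missed by the cut with side $\{i:\delta_i\ge d_i/2\}$. Thus $\Lambda(G,q)\ge\gamma+\theta\beta(G)-\theta^2/r$. A small constant $\theta$ proves (c). ∎

## VI. Performance of Local Attacks

We now ask whether the attacker can also act locally, and we allow it additional randomness. Give the nodes independent uniform labels. An attack is *$R$-local* if each $y_i$ is the same function of a common random signal and the labeled neighborhood $B_R(G,i)$. The signal is independent of the labels. The function may be chosen after seeing $G$.

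Let $\alpha_d^{\rm loc}$ be the supremum of the densities of independent sets produced by finite-radius rules from independent labels on the infinite $d$-regular tree. Gamarnik and Sudan [14] proved that $\alpha_d^{\rm loc}<\alpha_d$ for large $d$. Rahman and Virág [15] sharpened this to $\alpha_d^{\rm loc}\le(1+o(1))\ln d/d$. The interval below is therefore nonempty for all large $d$.

**Proposition 6.1.** *Fix $d\ge3$ and suppose $1/\alpha_d\le r<1/\alpha_d^{\rm loc}$. Then $S^*(G_{n,d})\to\gamma$ in probability. However, there is a uniform defense which, for every fixed $R$, w.h.p. earns at least*

$$\gamma+\frac{(1-r\alpha_d^{\rm loc})^2}{rd}-o(1)$$

*against every $R$-local attack.*

*Proof.* The first claim is Theorem 4.1(b). For the second, use $F_c$ with $c=(1,\dots,1,r\alpha_d^{\rm loc})$.

Given an $R$-local attack, form the orientation in (3), breaking ties with fresh independent node labels. Conditional on the common signal, its sinks form an independent set produced by a rule of radius $R+1$. A node whose $(R+1)$-neighborhood is a tree is therefore a sink with probability at most $\alpha_d^{\rm loc}$. W.h.p., all but $o(n)$ nodes are of this kind.

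The cost $C(\delta,c)$ is affine in the number of sinks. So (9) holds in expectation, with $b=1$ and $\alpha=\alpha_d^{\rm loc}$. Taking expectations in (3) proves the claim. ∎

## VII. Conclusion and Future Research

On sparse random networks with given degrees, local information is enough for a nearly optimal defense. On random regular networks, a single allocation distribution suffices in the limit, and the independence ratio determines exactly when the network is safer than a bipartite one. For large degrees and suitable budgets, local information is not enough for the attacker.

Several questions remain. We proved convergence of the payoff for regular networks, but not for general degree sequences or for supercritical Erdős–Rényi networks. We do not know whether the rate $\ln R/R$ is sharp, and our bound is informative only for large radii. Our argument also relies on the concavity provided by randomized defenses, so it does not settle the deterministic problem raised in [1].

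## References

[1] A. Aghajan, K. Paarporn, and J. R. Marden. The defense of networked targets in General Lotto games. arXiv:2306.06485, 2023.

[2] K. Paarporn and J. R. Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979, 2026.

[3] D. Kovenock and B. Roberson. The optimal defense of networks of targets. *Economic Inquiry*, 56, 2018.

[4] F. Shojaeighadikolaei and K. Paarporn. Networked multi-resource defense capabilities in a General Lotto game. arXiv:2608.28732, 2026.

[5] R. Siegel. Asymmetric all-pay auctions with interdependent valuations. *J. Economic Theory*, 153, 2014.

[6] J. Cardinal, S. Fiorini, and G. Joret. Minimum entropy orientations. *Operations Research Letters*, 36, 2008.

[7] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[8] W.-K. Chen and D. Panchenko. Disorder chaos in some diluted spin glass models. *Ann. Appl. Probab.*, 28, 2018.

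[9] E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 12, 1999.

[10] R. Eldan. A simple approach to chaos for $p$-spin models. *J. Stat. Phys.*, 181, 2020.

[11] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

[12] M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 41, 2013.

[13] J. Salez. The interpolation method for random graphs with prescribed degrees. *Combin. Probab. Comput.*, 25, 2016.

[14] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 45, 2017.

[15] M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 45, 2017.

[16] B. Bollobás. The independence ratio of regular graphs. *Proc. Amer. Math. Soc.*, 83, 1981.

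[17] A. Frieze and T. Łuczak. On the independence and chromatic numbers of random regular graphs. *J. Combin. Theory Ser. B*, 54, 1992.

[18] J. Ding, A. Sly, and N. Sun. Maximum independent sets on random regular graphs. *Acta Math.*, 217, 2016.

[19] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57, 1981.

[20] D. Ellis, E. Friedgut, and H. Pilpel. Intersecting families of permutations. *J. Amer. Math. Soc.*, 24, 2011.

[21] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*. Cambridge University Press, 1999.

[22] S. Janson. The probability that a random multigraph is simple. *Combin. Probab. Comput.*, 18, 2009.

[23] A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 45, 2017.

[24] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195, 2008.

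[25] L. Gishboliner, M. Krivelevich, and G. Kronenberg. On MAXCUT in strictly supercritical random graphs, and coloring of random graphs and random tournaments. *Random Structures & Algorithms*, 52, 2018.
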